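# One Shuffle or Many, but Not Two: Sharp Generalization of Listwise Learning with List Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods for the area under the precision-recall curve (AUPRC) minimize a listwise loss, which couples the $n$ examples of a batch. A sample of size $N$ contains only $K=N/n$ disjoint lists, but each reshuffle produces $K$ more. We determine how this regrouping affects generalization. For convex $G$-Lipschitz losses with weight decay $\mu$, the minimizer over the lists of $r\ge2$ shuffles has worst-case excess risk of exact order
$$\frac{G^2}{\mu K}\Big(1+\sqrt{\min\{n,K\}/r}\Big).$$
One shuffle gives the minimax rate $G^2/(\mu K)$. A second shuffle can therefore multiply the excess risk by a factor of order $N^{1/4}$, and about $\min\{n,K\}$ shuffles are needed to recover. Training on all lists is again minimax optimal, with an optimal exponential tail and no extra logarithm. This improves the guarantee obtained from existing list stability by a factor of $n$. The same technique gives bounds for convex and non-convex stochastic gradient descent.

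## 1 Introduction

AUPRC is a common measure of ranking quality when positives are rare. It is not an average over examples, so training methods often evaluate a surrogate on a batch taken as a whole [1, 2, 3]. The resulting loss is *listwise*: it depends jointly on $n$ examples. For such a loss, reshuffling changes the training objective, because it creates lists that have not been seen before.

Wen et al. [1] introduced a stability analysis for this setting. Their empirical risk averages over all lists, and they bound the generalization gap by $n$ times the effect of replacing one example. For a convex $G$-Lipschitz loss with weight decay $\mu$, the standard estimate of that effect leads to a gap of order $nG^2/(\mu K)$, where $K=N/n$. Training on a single partition into $K$ independent lists has the classical guarantee $G^2/(\mu K)$ [4, 5]. The available bound is thus $n$ times worse for the method that uses more lists. Appendix A discusses further related work.

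This leads to our question: ***does regrouping the same examples into new lists harm generalization, and by how much?*** We show that the answer is not monotone in the number of shuffles.

| Training lists | Earlier stability bound | Exact worst-case order |
|---|---|---|
| One shuffle | $1$ | $1$ |
| $r\ge2$ shuffles | $n$ | $1+\sqrt{\min\{n,K\}/r}$ |
| All lists | $n$ | $1$ |

*Table 1: Expected excess risk, in units of $G^2/(\mu K)$.*

There are three difficulties. **(a)** Making a model independent of one training list requires removing $n$ examples, which affects many other lists. **(b)** A lower bound must exploit this overlap while keeping the loss convex. **(c)** Replacing the examples of one list can move the model far, so tail bounds based on uniform stability do not apply at the right scale.

For **(a)**, we save $\sqrt n$ twice. The effects of different examples add in quadrature, and a bounded function of a list cannot be strongly correlated with all of its members. For **(b)**, we construct a convex loss whose minimizer stores a fingerprint of the training lists. The fingerprint changes substantially once a list and its neighbors are replaced. For **(c)**, we adapt a fixed-point argument of Nguyen-Cung and Nguyen [6] so that it needs stability only under random deletions.

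The contributions are as follows.

- **Rates.** We determine the worst-case excess risk for every number of shuffles, up to absolute constants (Thm. 5).
- **Tails.** We show that the regularized minimizer of the all-lists objective of [1] is minimax optimal in high probability, for every sampling rate (Thm. 6).
- **Techniques.** We give a second-moment form of list stability, which also applies to non-convex losses and to stochastic gradient descent (Thms. 1 and 3).

## 2 Problem Formulation

### 2.1 Preliminaries on Listwise Losses

**Notations.** The sample $\mathcal S$ consists of $N^+$ draws from a positive distribution and $N^-$ draws from a negative distribution, all independent. A *list* $J$ is a set of $n^+\ge1$ positive and $n^-\ge1$ negative indices. Its examples, viewed as a pair of multisets, are denoted by $z_J$. Put
$$N=N^++N^-,\qquad n=n^++n^-,\qquad K=\min\{\lfloor N^+/n^+\rfloor,\lfloor N^-/n^-\rfloor\}.$$
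We assume $K\ge4$. Norms are Euclidean, and $\asymp$ hides absolute constants only.

A listwise loss is a function $f(w;z)$ with $w\in\mathbb R^d$. Its population risk is $F(w)=\mathbb E f(w;z)$, where $z$ is a list of fresh examples.

**Assumption 1 (Lipschitz Loss).** Every $f(\cdot;z)$ is $G$-Lipschitz.

**Assumption 2 (Convex Loss).** Every $f(\cdot;z)$ is convex.

The first assumption is also imposed on the AUPRC estimator in [1]. Both hold for the structured hinge bound on average precision [2] with linear scores, where $G=4\sup\|x\|$ for every list length.

### 2.2 Learning from Reshuffled Lists

A *design* $\mathcal J$ is a finite multiset of lists, chosen independently of $\mathcal S$. Define
$$F_{\mathcal J}(w)=\frac1{|\mathcal J|}\sum_{J\in\mathcal J}f(w;z_J),\qquad \hat w_{\mathcal J}=\arg\min_w\Big\{F_{\mathcal J}(w)+\frac\mu2\|w\|^2\Big\}.$$
We study two kinds of design.

- The *complete design* contains every list once. Its risk $F_{\mathcal J}$ is the empirical risk of [1], and we write $\hat w_\infty$ for $\hat w_{\mathcal J}$.
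- An *epoch* is a uniformly random partition of the indices into $K$ lists. The union of $r$ independent epochs has $M=rK$ lists, and we write $\hat w_r$ for $\hat w_{\mathcal J}$. **Statements about epochs assume $N^\pm=Kn^\pm$.**

In both cases, index $i$ belongs to a fraction $p_i=n^\pm/N^\pm$ of the lists, according to its class.

Let $F_\mu(w)=F(w)+\frac\mu2\|w\|^2$, with minimizer $w^*$. The excess risk is $\operatorname{Ex}(w)=F_\mu(w)-F_\mu(w^*)$. Since $\mathbb EF_{\mathcal J}(w^*)=F(w^*)$, optimality of $\hat w_{\mathcal J}$ gives
$$\mathbb E\operatorname{Ex}(\hat w_{\mathcal J})\le\mathbb E\big[F(\hat w_{\mathcal J})-F_{\mathcal J}(\hat w_{\mathcal J})\big].\tag{1}$$
Our target is $\mathcal E_r$, the supremum of $\mathbb E\operatorname{Ex}(\hat w_r)$ over all dimensions, distributions and losses satisfying Asmp. 1 and 2.

## 3 Generalization of Listwise Learning via Stability

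This section gives the upper bounds in expectation. Proofs are in Appendix B.

### 3.1 Generalization via Second-Moment Stability

**Definition 1 (Second-Moment List Stability).** Let $\mathcal S^{(i)}$ be $\mathcal S$ with example $i$ redrawn within its class. For a possibly randomized algorithm $A$, put $\epsilon_i^2=\mathbb E\|A(\mathcal S)-A(\mathcal S^{(i)})\|^2$, using the same design and random seed in both runs. Let $\epsilon_+^2$ and $\epsilon_-^2$ be the averages of $\epsilon_i^2$ over the two classes.

**Theorem 1 (Generalization via Stability).** *Under Asmp. 1, for the complete design or a union of epochs,*
$$\big|\mathbb E[F(A(\mathcal S))-F_{\mathcal J}(A(\mathcal S))]\big|\le G\sqrt{n^+\epsilon_+^2+n^-\epsilon_-^2}.$$

Theorem 1 of [1] gives $G(n^+\epsilon^++n^-\epsilon^-)$, where $\epsilon^\pm$ are first moments. When first and second moments are comparable, the list length is now replaced by its square root.

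### 3.2 Stability of Regularized Minimizers

The second saving comes from the way lists share examples. Given vectors $(g_J)_{J\in\mathcal J}$, write $\bar g$ for their average, and $\bar g_{-I}$ for their average over the lists disjoint from $I$.

**Lemma 1 (Deletion from the Complete Design).** *Let $\mathcal J$ be complete, and fix vectors with $\|g_J\|\le1$.*

*(a) We have $\sum_ip_i\|\bar g_{-i}-\bar g\|^2\le2/(K-1)^2$.*

*(b) Let $1\le k\le K/2$, and let $I$ be a uniformly random set of $kn^+$ positive and $kn^-$ negative indices. Then $Y=\|\bar g_{-I}-\bar g\|$ satisfies*
$$\mathbb EY^2\le16k/K^2,\qquad \mathbb EY^k\le2\,k!\,(4e/K)^k.$$

*(c) For uniformly random disjoint lists $B_1,\dots,B_K$, we have $\mathbb E\|\sum_j(g_{B_j}-\bar g)\|^2\le5K$.*

**Lemma 2 (Deletion from Epochs).** *For the union of $r$ epochs,*
$$\mathbb E\sup_{\|g_J\|\le1}\ \sum_ip_i\|\bar g_{-i}-\bar g\|^2\le\frac{9(1+n/r)}{(K-1)^2}.$$

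The supremum is needed because the subgradients of the trained model depend on the shuffles.

**Theorem 2.** *Under Asmp. 1 and 2, both sides of (1) are at most $G^2/\mu$ times*

- *$2/(K-1)$ for $\hat w_\infty$;*
- *$4/(K-1)$ for $\hat w_1$;*
- *$\min\Big\{\dfrac{\sqrt{18(1+n/r)}}{K-1},\ \dfrac2{K-1}+\dfrac5{\sqrt{rK}}\Big\}$ for $\hat w_r$.*

### 3.3 Stability of Stochastic Gradient Descent

Let $\Omega$ be closed and convex, fix $w_0\in\Omega$, and draw independent uniform lists $J_t$. Consider
$$w_{t+1}=\operatorname{Proj}_\Omega\big(w_t-\eta H(w_t;z_{J_t})\big),\qquad 0\le t<T.$$
Stochastic gradient descent (SGD) is the case $H=\nabla f$.

**Theorem 3.** *Let Asmp. 1 hold, let $\|H\|\le G$, and let $H$ be $L$-Lipschitz in $w$. Let $A(\mathcal S)$ be any fixed convex combination of the iterates, and put $r=T/K$. For the complete design,*
$$\big|\mathbb E[F(A(\mathcal S))-F_{\mathcal J}(A(\mathcal S))]\big|\le\Gamma G^2\eta T\Big(\frac2{K-1}+\frac4K\sqrt{\frac nr}\Big),\qquad\Gamma=e^{L\eta T}.$$
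*If also $H=\nabla f$, Asmp. 2 holds and $\eta\le1/L$, one can take $\Gamma=1$.*

**Remark 1.** In the convex case, the averaged iterate has optimization error at most $R^2/(2\eta T)+\eta G^2/2$ against a comparator within distance $R$ of $w_0$. Choose $\eta T=R\sqrt K/G$, with $T\ge nK$ large enough that $\eta\le1/L$. The excess risk for $F$ is then $O(GR/\sqrt K)$. When $N^\pm=Kn^\pm$, the first-moment analysis of [1, 7] gives $O(GR\sqrt{n/K})$.

The field $H$ need not be a gradient. The state may therefore include an auxiliary vector, provided the joint update satisfies the hypotheses.

## 4 Sharp Rates for Reshuffled Training

We now show that Thm. 2 is tight, and then turn to tail bounds. Proofs are in Appendices C and D.

### 4.1 Overfitting Caused by Overlapping Lists

Call a design *$\Delta$-overlapping* if each of its lists meets at least $\Delta$ of its lists, counting multiplicity and the list itself.

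**Theorem 4 (Cost of Overlap).** *Let $1\le\Delta\le M$. There are distributions and a loss satisfying Asmp. 1 and 2, in dimension $O(nM\log(NM))$, such that*
$$\operatorname{Ex}(\hat w_{\mathcal J})\ge\frac{G^2\sqrt\Delta}{75\,\mu M}$$
*for every sample and every $\Delta$-overlapping design of $M$ lists.*

**Lemma 3.** *For $r\ge2$, the union of $r$ epochs is $(r\min\{n,K\}/32)$-overlapping with probability at least $1/2$.*

The next bound applies to every way of using the sample.

**Proposition 1 (Minimax Lower Bound).** *There is a loss on $\mathbb R$ satisfying Asmp. 1 and 2 with the following property. For every algorithm $A$ and every $0<\delta<1/4$, there are distributions under which, with probability at least $\delta$,*
$$\operatorname{Ex}(A(\mathcal S))\ge\frac{G^2}{40\mu}\min\Big\{1,\frac{\log(1/(4\delta))}K\Big\}.$$

Together these give the main result.

**Theorem 5 (Price of Reshuffling).** *We have $\mathcal E_1\asymp\mathcal E_\infty\asymp G^2/(\mu K)$, whereas for every $2\le r<\infty$,*
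$$\mathcal E_r\asymp\frac{G^2}{\mu K}\left(1+\sqrt{\frac{\min\{n,K\}}r}\right).$$

**Remark 2.** The non-monotonicity occurs on a single problem. Take $G=\mu=1$ and $n=K=\sqrt N$, and use the hard instance for $r=2$, which has dimension $O(N\log N)$. Its expected excess risk is $O(N^{-1/2})$ with one epoch, **of order $N^{-1/4}$ with two**, and $O(N^{-1/2})$ again with $\sqrt N$ epochs. Instancewise losses have no such effect, since their $r$-epoch objective does not depend on $r$.

### 4.2 Optimal Tails on the Complete Design

**Theorem 6.** *Under Asmp. 1 and 2, for every $0<\delta<1$, with probability at least $1-\delta$,*
$$\operatorname{Ex}(\hat w_\infty)\le\frac{3000\,G^2\log(5/\delta)}{\mu K}.$$

**Remark 3.** We always have $\operatorname{Ex}(\hat w_\infty)\le4G^2/\mu$, so this matches Prop. 1 for all $\delta\le1/8$. The sampling rate $n^+/n$ need not equal $N^+/N$.

The theorem does not follow from uniform stability by treating lists as single examples. When $N^\pm=Kn^\pm$, replacing the examples of one list can move $\hat w_\infty$ by order $(G/\mu)\min\{1,n/K\}$. The loss of Appendix C.3, applied to the larger class, has this behavior.

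## 5 Conclusion & Future Work

For convex listwise losses, one partition and all lists are both statistically optimal. A small number of reshuffles can be polynomially worse, and we have determined the exact order of this loss.

Several limitations remain. The lower bound uses a constructed non-smooth loss, so it does not show that a particular AUPRC surrogate suffers from reshuffling. The results for finitely many epochs assume that each epoch uses every example once. We also do not know whether the term $\sqrt{n/r}$ in Thm. 3 is necessary for smooth SGD, and that theorem does not cover the decaying step sizes analyzed in [1].

## A Related Work

### A.1 Learning from Overlapping Tuples

The risks $F_{\mathcal J}$ are complete or incomplete U-statistics. Uniform convergence bounds identify $K$ as their effective sample size [11, 12]. Those bounds depend on the complexity of the model class. General convex Lipschitz losses have no dimension-free uniform convergence [5, 16], so these bounds do not give our results.

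Dimension-free stability bounds are known for pairs [9], lists [1] and dependency graphs [10]. The last two pay linearly for the list length or the maximum degree. With the standard stability estimates, both yield the factor $n$ in Table 1.

### A.2 Generalization via Stability

Second-moment on-average model stability for instancewise losses is due to Lei and Ying [8]. For instancewise strongly convex losses, Klochkov and Zhivotovskiy [13] obtained the optimal tail up to a factor $\log N$. The removal of this logarithm is the subject of [6, 14], and we claim no novelty for that case. The random fixed-point construction in Appendix D comes from [6]. Our additions are a rule that selects one fixed point using deletion distances only, and the passage from a random partition to all lists.

Lem. 1(a) is a two-class version of the stability inequality for subbagging [15], which is related to Hoeffding's classical variance inequality for U-statistics. Combining a Grothendieck inequality with a union bound over signs, as in Lem. 2, follows [18]. Hard convex losses built from maxima of many affine functions appear in [16]. A second pass can also harm non-smooth instancewise SGD [17]. That effect comes from the optimization trajectory, whereas ours occurs at the exact regularized minimizer.

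## B Proofs on Generalization via Stability

Replacing $f(w;z)$ by $(\mu/G^2)f(Gw/\mu;z)$ reduces statements about regularized minimizers to $G=\mu=1$. We use this normalization in B.4, C.3, C.4 and D.

### B.1 Proof of Theorem 1

Condition on the design and the seed. Let $\mathcal S^{(J)}$ be $\mathcal S$ with all examples in $J$ redrawn. It has the law of $\mathcal S$ and is independent of $z_J$, so $\mathbb EF(A(\mathcal S))=\mathbb Ef(A(\mathcal S^{(J)});z_J)$.

Apply the Efron–Stein inequality to each coordinate of $A$, conditionally on the examples outside $J$. This gives
$$\mathbb E\|A(\mathcal S)-A(\mathcal S^{(J)})\|^2\le\sum_{i\in J}\mathbb E\|A(\mathcal S)-A(\mathcal S^{(i)})\|^2.$$
Now use Asmp. 1, average over $J$, the design and the seed, and apply Jensen's inequality. The gap is at most $G(\sum_ip_i\epsilon_i^2)^{1/2}$, which is the claim. ∎

The quantity $\epsilon_i^2$ is twice an expected conditional variance. Hence, for any $A_i$ that does not use example $i$,
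$$\epsilon_i^2\le2\,\mathbb E\|A(\mathcal S)-A_i(\mathcal S)\|^2.\tag{2}$$

### B.2 Proof of Lemma 1

Suppose a class has $Q$ available indices, of which each list takes $q<Q$. For a uniform list $J$ and an index $i$ in this class, put $X_i=\mathbf 1\{i\in J\}-q/Q$. Then
$$\bar g_{-i}-\bar g=-\frac{\mathbb E[g_JX_i]}{1-q/Q}.$$
We have $\sum_iX_i=0$ and $\mathbb E|X_i|=2(q/Q)(1-q/Q)$. The covariance matrix of $(X_i)$ has largest eigenvalue $\lambda=q(Q-q)/(Q(Q-1))$. By duality, applied to each coordinate of $g$, we get $\sum_i\|\mathbb E[g_JX_i]\|^2\le\lambda$. Thus the differences $\bar g_{-i}-\bar g$ sum to zero over the class, and
$$\|\bar g_{-i}-\bar g\|\le\frac{2q}Q,\qquad\frac1Q\sum_i\|\bar g_{-i}-\bar g\|^2\le\frac q{(Q-q)(Q-1)}.\tag{3}$$

**(a)** By (3), each class contributes at most $q^2/(Q-q)^2\le1/(K-1)^2$.

**(b)** Delete the indices of $I$ one at a time in random order, positives first. Applied to the remaining indices at each step, the calculation above shows that the average over surviving lists is a martingale.

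Before each deletion, $Q\ge Kq/2+1$, and so $Q-q\ge Kq/4$. By (3), each increment has norm at most $b=4/K$ and conditional second moment at most $8/(qK^2)$. Each class has $kq$ deletions, so these second moments sum to at most $v=16k/K^2$. This proves the first bound.

For a Hilbert-space martingale with these two bounds, Pinelis's Bennett inequality [19, Thm. 3.4] gives
$$\mathbb P(Y\ge y)\le2\exp\big(-ty+(v/b^2)(e^{tb}-1-tb)\big)\qquad(t>0).$$
Taking $t=1/b$ yields $\mathbb P(Y\ge y)\le2e^{k-Ky/4}$. Integrating against $ky^{k-1}\,dy$ proves the second bound.

**(c)** Each diagonal term is at most $1$. Each off-diagonal term equals $\mathbb E\langle g_{B_1}-\bar g,\bar g_{-B_1}-\bar g\rangle$, which is at most $4/K$ by (b) with $k=1$. ∎

### B.3 Proof of Lemma 2

Index the $M$ lists by epoch and position, and define the $M\times N$ matrix $B_{Ji}=\mathbf 1\{i\in J\}-1/K$. Every index lies in $r$ lists, so
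$$\bar g_{-i}-\bar g=-\frac1{r(K-1)}\sum_JB_{Ji}g_J.$$
The Grothendieck inequality for positive semidefinite matrices [20], applied to $BB^\top$, gives
$$\sup_{\|g_J\|\le1}\sum_i\Big\|\sum_JB_{Ji}g_J\Big\|^2\le\frac\pi2\max_{x\in\{\pm1\}^M}\|B^\top x\|^2.$$

Fix $x$. Then $B^\top x$ is a sum of $r$ independent vectors, one per epoch. Within each class, such a vector $V$ is a uniform permutation of numbers that have mean zero and lie in an interval of length $2$. The two classes are permuted independently, so the coordinates of $V$ are negatively associated [21].

Hoeffding's lemma therefore gives $\mathbb Ee^{\langle y,V\rangle}\le e^{\|y\|^2/2}$ when all coordinates of $y$ have the same sign. Splitting a general $y$ by sign and using Cauchy–Schwarz gives $\mathbb Ee^{\langle y,V\rangle}\le e^{\|y\|^2}$. For an independent standard Gaussian $\gamma\in\mathbb R^N$, it follows that
$$\mathbb Ee^{\|B^\top x\|^2/(8r)}=\mathbb Ee^{\langle\gamma,B^\top x\rangle/(2\sqrt r)}\le\mathbb Ee^{\|\gamma\|^2/4}=2^{N/2}.$$
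Sum over $x$, and use Jensen's inequality and $rN=Mn$:
$$\frac\pi2\,\mathbb E\max_x\|B^\top x\|^2\le4\pi(\log2)\,r(M+N/2)\le9M(r+n).$$
Multiplying by $p_i=1/K$ and dividing by $r^2(K-1)^2$ completes the proof. ∎

### B.4 Proof of Theorem 2

Optimality provides subgradients $g_J\in\partial f(\hat w_{\mathcal J};z_J)$ with $\|g_J\|\le1$ and $\bar g+\hat w_{\mathcal J}=0$. In particular, $\|\hat w_{\mathcal J}\|\le1$. By averaging, we may give repeated lists the same subgradient.

If all lists of another design $\mathcal J'$ occur in $\mathcal J$, then
$$\|\hat w_{\mathcal J}-\hat w_{\mathcal J'}\|\le\Big\|\frac1{|\mathcal J'|}\sum_{J\in\mathcal J'}g_J-\bar g\Big\|.\tag{4}$$
Indeed, the vector on the right is a subgradient at $\hat w_{\mathcal J}$ of the $1$-strongly convex objective for $\mathcal J'$.

**All lists, and the first bound for $r$ epochs.** Let $A_i$ be the minimizer over the lists of $\mathcal J$ that avoid $i$. By Thm. 1, (2) and (4), the gap is at most
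$$\Big(2\,\mathbb E\sum_ip_i\|\bar g_{-i}-\bar g\|^2\Big)^{1/2}.$$
Apply Lem. 1(a) or Lem. 2, respectively.

**One epoch.** By (4), removing a list $J$ moves the minimizer by at most $2/(K-1)$. The resulting model is independent of $z_J$, so its expected loss on $z_J$ equals its expected population risk. The gap is therefore at most $4/(K-1)$.

**The second bound for $r$ epochs.** Apply (4) with $\mathcal J$ complete and $\mathcal J'$ the union of epochs. The subgradients now depend only on $\mathcal S$. Lem. 1(c) and independence of the epochs give $\mathbb E\|\hat w_r-\hat w_\infty\|^2\le5/(rK)$.

The function $F-F_{\mathcal J'}$ is $2$-Lipschitz, and $\mathbb E[F_{\mathcal J'}(\hat w_\infty)\mid\mathcal S]=F_{\mathcal J}(\hat w_\infty)$. Hence the gap of $\hat w_r$ is at most $2/(K-1)+2\sqrt{5/(rK)}$. ∎

### B.5 Proof of Theorem 3

For each $i$, define a coupled run $w_t^i$ with lists $J_t^i$. Put $J_t^i=J_t$ if $i\notin J_t$, and otherwise draw a new uniform list avoiding $i$. Then $J_t^i$ is uniform among the lists avoiding $i$, and this run never uses example $i$. Write
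$$y=w_t-w_t^i,\qquad a=H(w_t;z_{J_t^i})-H(w_t^i;z_{J_t^i}),\qquad c=H(w_t;z_{J_t^i})-H(w_t;z_{J_t}).$$
Projection is nonexpansive, so
$$\|w_{t+1}-w_{t+1}^i\|^2\le\big(\|y\|^2-2\eta\langle y,a\rangle+2\eta^2\|a\|^2\big)+2\eta\langle y,c\rangle+2\eta^2\|c\|^2.$$
The bracket is at most $\kappa\|y\|^2$ with $\kappa=e^{2\eta L}$. In the convex case, co-coercivity $\langle y,a\rangle\ge\|a\|^2/L$ allows $\kappa=1$.

Given the past, $c$ has mean $\bar g_{-i}-\bar g$, where the family $g_J=H(w_t;z_J)$ is the same for every $i$. Also, $\mathbb E\|c\|^2\le4G^2p_i$ and $\sum_ip_i^2\le n/K$. Put $D_t^2=\sum_ip_i\mathbb E\|w_t-w_t^i\|^2$. Lem. 1(a) and Cauchy–Schwarz give
$$D_{t+1}^2\le\kappa D_t^2+2\alpha D_t+\beta^2,\qquad\alpha=\frac{\sqrt2\,\eta G}{K-1},\qquad\beta^2=\frac{8\eta^2G^2n}K.$$
Since $(\alpha(t+1)+\beta\sqrt t)^2+\beta^2\le(\alpha(t+1)+\beta\sqrt{t+1})^2$, induction yields $D_t\le\kappa^{t/2}(\alpha t+\beta\sqrt t)$. The bound at $t=T$ also holds for convex combinations of the iterates. By Thm. 1 and (2), the gap is at most $\sqrt2\,G\Gamma(\alpha T+\beta\sqrt T)$, as claimed. ∎

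## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4

By rescaling, take $\mu=1$ and $G=5$. Put $s=\sqrt{\Delta/2}/M$. Since $50\sqrt2<75$, it suffices to obtain excess risk at least $s/2$.

**Step 1: the data.** Let $D=\lceil20nN/s\rceil$. Positives and negatives are uniform on two disjoint alphabets of $D$ symbols each. Let $\mathcal Z$ be the set of possible values of $z_J$.

Let $\mathcal T$ consist of the multisets $\tau$ of $M$ elements of $\mathcal Z$ in which every element shares a symbol with at least $\Delta$ elements. Then $|\mathcal T|\le D^{nM}$. For a $\Delta$-overlapping design, the observed multiset $\sigma=\{z_J:J\in\mathcal J\}$ belongs to $\mathcal T$.

**Step 2: fingerprints.** Take orthonormal vectors $(e_z)_{z\in\mathcal Z}$, and put $e_\tau=M^{-1}\sum_{z\in\tau}e_z$ and $\bar e=\mathbb Ee_z$. Then $s^2\le1/M\le\|e_\tau\|^2\le1$. Also $\|\bar e\|^2\le n/D$, since it is the probability that two fresh lists coincide.

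The Gaussian kernel is positive semidefinite, so there are unit vectors $\xi_\tau$ with
$$\langle\xi_\tau,\xi_{\tau'}\rangle=\exp\big(-\|e_\tau-e_{\tau'}\|^2/(2s^2)\big).$$
The inequality $1-e^{-x}\le x$ gives $s\|\xi_\tau-\xi_{\tau'}\|\le\|e_\tau-e_{\tau'}\|$.

By the Johnson–Lindenstrauss lemma, there is a linear map $\Pi$ into dimension $O(nM\log D)$ such that $0.99\|x\|^2\le\|\Pi x\|^2\le\|x\|^2$ for all the vectors $e_z$, $\bar e$, $e_\tau$, $e_\tau-e_{\tau'}$ and $\xi_\tau\pm\xi_{\tau'}$. Put
$$u_\tau=\Pi e_\tau,\qquad v_\tau=0.99\,s\,\Pi\xi_\tau,\qquad x_\tau=(u_\tau,v_\tau).$$
These vectors satisfy
$$\|v_\tau-v_{\tau'}\|\le\|u_\tau-u_{\tau'}\|,\qquad\|v_\tau\|\le\|u_\tau\|\le1.\tag{5}$$

**Step 3: the loss.** For $w=(u,v)$, define
$$\varphi(w)=\max_{\tau\in\mathcal T}\Big\{\langle u_\tau,u\rangle-\langle v_\tau,v\rangle-\tfrac12\big(\|u_\tau\|^2-\|v_\tau\|^2\big)\Big\},$$
$$C_z=\operatorname{conv}\big(\{0\}\cup\{x_\tau:\tau\in\mathcal T,\ z\in\tau\}\big),$$
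$$f(w;z)=\varphi(w)-2\langle\Pi e_z,u\rangle+\operatorname{dist}(w,C_z).$$
This loss is convex, with Lipschitz constant at most $\sqrt2+2+1<5$.

**Step 4: the minimizer is $x_\sigma$.** At $w=x_\sigma$, the term indexed by $\tau$ in $\varphi$ equals
$$\tfrac12\big(\|u_\sigma\|^2-\|v_\sigma\|^2\big)-\tfrac12\big(\|u_\tau-u_\sigma\|^2-\|v_\tau-v_\sigma\|^2\big).$$
By (5), it is largest at $\tau=\sigma$. Thus $(u_\sigma,-v_\sigma)\in\partial\varphi(x_\sigma)$.

For every training list $z$, we have $x_\sigma\in C_z$, so the distance term has subgradient $0$ there. The regularized empirical risk therefore has the subgradient
$$(u_\sigma,-v_\sigma)-2(u_\sigma,0)+(u_\sigma,v_\sigma)=0$$
at $x_\sigma$. Hence $\hat w_{\mathcal J}=x_\sigma$.

**Step 5: its population risk.** With probability at least $1-nN/D$, a fresh list $z$ shares no symbol with $\mathcal S$. In that case, every $\tau\in\mathcal T$ containing $z$ has at least $\Delta$ elements that do not occur in $\sigma$. Thus $\|e_\tau-e_\sigma\|^2\ge\Delta/M^2=2s^2$, and polarization gives
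$$\langle\Pi\xi_\tau,\Pi\xi_\sigma\rangle\le e^{-1}+0.01<0.38.$$
The linear functional $(u,v)\mapsto\langle\Pi\xi_\sigma,v\rangle$ has norm at most $1$. It is at least $0.98s$ at $x_\sigma$ and at most $0.38s$ on $C_z$. Therefore $\operatorname{dist}(x_\sigma,C_z)\ge0.6s$, and
$$\begin{aligned}F_\mu(x_\sigma)&=\|u_\sigma\|^2-2\langle\Pi\bar e,u_\sigma\rangle+\mathbb E_z\operatorname{dist}(x_\sigma,C_z)\\&\ge-n/D+0.6s(1-nN/D)\ \ge\ s/2.\end{aligned}$$
Finally, (5) gives $F_\mu(0)=\varphi(0)\le0$. Hence $\operatorname{Ex}(x_\sigma)\ge s/2$. ∎

### C.2 Proof of Lemma 3

Put $m=\min\{n,K\}$ and $j=\lfloor m/8\rfloor$. Every list meets at least one list in each epoch, which settles the case $j=0$.

Let $j\ge1$. The probability that a fixed list is covered by some $j$ lists of an independent epoch is at most
$$p=\binom Kj\Big(\frac jK\Big)^n\le e^j\Big(\frac jK\Big)^{n-j}\le\frac{j^2e^j8^{-5j}}{K^2}\le\frac1{64K^2}.$$
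Here we used $j/K\le1/8$ and $n-j\ge2+5j$.

For a given list of the design, such a cover occurs in at least half of the other $r-1$ epochs with probability at most $2^{r-1}p^{(r-1)/2}\le(4K)^{-(r-1)}$. A union bound over the $rK$ lists gives failure probability at most $1/2$. Outside this event, every list meets at least $\frac{r-1}2\cdot\frac m8\ge\frac{rm}{32}$ lists. ∎

### C.3 Proof of Proposition 1

Choose a class attaining the minimum in the definition of $K$. Let it have $Q$ examples, with $q$ per list, so that $Q/q\le2K$. Its examples are Poisson with mean $\lambda/q$, and the other class is constant.

Put $\chi(z)=1$ if all $q$ examples of this class in $z$ are zero, and $\chi(z)=-1$ otherwise. For $f(w;z)=-w\chi(z)$, we have
$$w^*=2e^{-\lambda}-1,\qquad\operatorname{Ex}(w)=\tfrac12(w-w^*)^2.$$

Let $t^2=\min\{1,\log(1/(4\delta))/K\}$, and compare $\lambda=1$ with $\lambda=1+t$. The two minimizers differ by at least $0.46t$, so no $w$ has excess risk below $t^2/40$ for both. The Kullback–Leibler divergence between the sample laws is
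$$\mathrm{KL}=\frac Qq\big((1+t)\log(1+t)-t\big)\le Kt^2.$$
By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}\ge2\delta$. One of them is therefore at least $\delta$. ∎

### C.4 Proof of Theorem 5

The upper bounds follow from Thm. 2. Prop. 1 with $\delta=1/(4e)$ gives $\mathcal E_r\ge1/(160eK)$ for every $r$, including $r=\infty$. For $2\le r<\infty$, apply Lem. 3 and Thm. 4 with $\Delta=\max\{1,rm/32\}$, where $m=\min\{n,K\}$. This gives $\mathcal E_r\ge\sqrt{m/r}/(850K)$. ∎

## D Proof of the Tail Bound

We prove Thm. 6. Put $X=\operatorname{Ex}(\hat w_\infty)$ and $\theta=1/1500$. By Markov's inequality, it suffices to show that
$$\mathbb Ee^{\theta KX/2}\le5.\tag{6}$$

**Step 1: symmetrization.** Draw uniformly random disjoint lists $B_1,\dots,B_K$ and an independent copy of $\mathcal S$. Let $Z_j^{+1}$ and $Z_j^{-1}$ be the examples on $B_j$ in $\mathcal S$ and in the copy, respectively. For $x\in\{\pm1\}^K$, let $w_x$ be the complete-design minimizer when each $B_j$ carries $Z_j^{x_j}$ and all other examples are unchanged.

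For nonempty $V\subseteq[K]$, let $x^V$ be $x$ with the signs in $V$ flipped. If $|V|\le K/2$, let $w_{x,V}$ be the minimizer, on the same data as $w_x$, over the lists avoiding $\bigcup_{j\in V}B_j$. Otherwise put $w_{x,V}=0$. Define $d(x,V)=\|w_x-w_{x,V}\|$. Since $w_{x,V}=w_{x^V,V}$,
$$\|w_x-w_{x^V}\|\le d(x,V)+d(x^V,V).\tag{7}$$

Put $h(w;z)=f(w;z)-f(w^*;z)$ and $a_j(w)=\theta[h(w;Z_j^{-1})-h(w;Z_j^{+1})]$. Each $a_j$ is $2\theta$-Lipschitz. All minimizers, including $w^*$, have norm at most $1$, so $|a_j(w_x)|\le4\theta\le1/2$. Define
$$W(x)=\prod_j\big(1+x_ja_j(w_x)\big),\qquad\Psi(x)=\sum_{V\ne\emptyset}\big(8\theta\,d(x,V)\big)^{|V|}.$$

**Step 2: selecting a fixed point.** Condition on everything drawn so far. As in [6], take independent $U_j$ uniform on $[-1,1]$, and call $x$ *fixed* if $x_j(a_j(w_x)-U_j)>0$ for every $j$. This event has probability $2^{-K}W(x)$.

Call $x$ *selected* if it is fixed and there is no fixed $x^V$ with $d(x^V,V)\le d(x,V)$. At most one point is selected, because of any two fixed points, at least one excludes the other.

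Given that $x$ is fixed, the $U_j$ are independent and uniform on intervals of length at least $1/2$. For $x^V$ to be fixed too, each $U_j$ with $j\in V$ must lie between $a_j(w_x)$ and $a_j(w_{x^V})$. If $d(x^V,V)\le d(x,V)$, then (7) shows that these two numbers differ by at most $4\theta d(x,V)$. The conditional probability that such an $x^V$ is fixed is thus at most $(8\theta d(x,V))^{|V|}$.

By a union bound, $x$ is selected with probability at least $2^{-K}W(x)(1-\Psi(x))_+$. These probabilities sum to at most $1$. Swapping $Z_j^{+1}$ with $Z_j^{-1}$ preserves the law of the data, so all pairs $(W(x),\Psi(x))$ have the same distribution. Writing $W$ and $\Psi$ for their values at $x=(1,\dots,1)$, we obtain
$$\mathbb E\big[W(1-\Psi)_+\big]\le1.\tag{8}$$

**Step 3: $\Psi$ is usually small.** From now on, condition only on $\mathcal S$, and take $x=(1,\dots,1)$. For $|V|=k\le K/2$, inequality (4) and Lem. 1(b) give
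$$\mathbb E[d(x,V)^k\mid\mathcal S]\le2\,k!\,(4e/K)^k.$$
The same bound holds for $k>K/2$, because then $d(x,V)\le1$ and $k!\ge(k/e)^k$. Using $\binom Kk\le K^k/k!$, we get
$$\mathbb E[\Psi\mid\mathcal S]\le2\sum_{k\ge1}(32e\theta)^k\le\frac18.$$
Thus $\Psi\le1/2$ with conditional probability at least $3/4$.

**Step 4: $W$ is usually large.** Let $\rho=\|\hat w_\infty-w^*\|$. Strong convexity gives $\rho^2\le2X$. Put $Y_j=h(\hat w_\infty;Z_j^{-1})-h(\hat w_\infty;Z_j^{+1})$, so that $|Y_j|\le2\rho$ and $W=\prod_j(1+\theta Y_j)$.

With $\mathcal J$ the complete design, optimality of $\hat w_\infty$ gives
$$\mathbb E[Y_j\mid\mathcal S]=F(\hat w_\infty)-F(w^*)-F_{\mathcal J}(\hat w_\infty)+F_{\mathcal J}(w^*)\ge X.$$
Given $\mathcal S$, the fresh lists $Z_j^{-1}$ are independent of each other and of the $Z_j^{+1}$. By Lem. 1(c), $\operatorname{Var}(\sum_jY_j\mid\mathcal S)\le K\rho^2+5K\rho^2\le12KX$. Chebyshev's inequality now shows that, with conditional probability at least $3/4$,
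$$\sum_jY_j\ge KX-2\sqrt{12KX}\ge\tfrac34KX-48.$$
On this event, the inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ yields
$$\log W\ge\theta\big(\tfrac34KX-48\big)-8\theta^2KX\ge\tfrac12\theta KX-48\theta.$$

The events of Steps 3 and 4 hold together with conditional probability at least $1/2$. Therefore
$$\mathbb E\big[W(1-\Psi)_+\mid\mathcal S\big]\ge\tfrac14e^{\theta KX/2-48\theta}.$$
Combining this with (8) gives $\mathbb Ee^{\theta KX/2}\le4e^{48\theta}<5$, which is (6). ∎
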